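\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}

\newcommand{\bd}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\al}{\bd\alpha}
\newcommand{\hal}{\hat{\bd\alpha}}
\newcommand{\amin}{\underline{\alpha}}
\newcommand{\bC}{\mathbf C}
\newcommand{\bI}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\im}{\mathrm i}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Separation-Free Sparse Bayesian Learning:\\ EM Attains Near-Minimax Risk in Spike Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Bayesian learning (SBL) is widely reported to succeed on dictionaries whose columns are nearly parallel. We prove this for spike deconvolution. Let $k$ spikes among $D$ positions be convolved with an exponentially decaying filter and observed in Gaussian noise of variance $\sigma^2$. Run the standard expectation-maximization (EM) algorithm from a wide uniform prior, with the noise level inflated by logarithmic factors. After $t$ iterations, the SBL posterior has squared error $\sigma^2(k+D/t)$ up to logarithmic factors. The bound holds for every decay rate and for all spike locations and signs, and it is nearly minimax once $t\geq D/k$. With a cap on the prior variances, the same is true for Gaussian and other smooth blurs of any width in any fixed dimension. The guarantee is due to the path that EM takes. On a two-spike example where the error of EM vanishes, the likelihood has a bad local optimum, sequential SBL returns zero, and the Lasso is inconsistent for every choice of its penalty. Finally, we give a covariance-free SBL algorithm that reaches the near-minimax error with polylogarithmically many linear solves.
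\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{pike} deconvolution is the task of estimating a sparse vector $\bd z^*\in\R^D$ from
\begin{align}
\bd y=\bd\Phi\bd z^*+\bd\varepsilon,\qquad \bd\varepsilon\sim\mathcal N(\bd 0,\sigma^2\bI), \label{data}
\end{align}
where the columns of the dictionary $\bd\Phi$ are shifts of a single filter. Examples include inferring neural activity from calcium traces and locating point sources under a microscope.

\emph{Sparse Bayesian learning} (SBL) \cite{tipping2001,wipf2004} gives each coefficient its own Gaussian prior and fits the prior variances by maximum likelihood, usually with the expectation-maximization (EM) algorithm. One of the main reasons for its use is its reputation on highly correlated dictionaries \cite{wipf2011}. Lin, Song, Bilgic and Ba \cite{lin2022} supply a clear instance. In their simulations with an exponentially decaying filter, EM and its covariance-free version (CoFEM) remain accurate as the decay slows, and they go on to apply the method to calcium imaging. Their theory concerns the cost of an iteration. It assumes convergence, describes only the limit, and is specialized to the restricted isometry property (RIP). They remark that they know of no rigorous description of EM for SBL at a finite iteration.

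Deconvolution is far from the RIP setting. For a wide filter, two adjacent columns are almost identical, and nearby spikes of opposite sign almost cancel. As we will see, $\ell_1$ regularization can then lose a power of $D$, and so can a local optimum of the SBL likelihood. An explanation of the success of EM must therefore follow its whole trajectory.

\subsection{Contributions}
We give such an explanation. To our knowledge, it is the first statistical guarantee for the EM algorithm of SBL on dictionaries whose coherence is arbitrarily close to one.

\emph{Theory:} For every $k$-sparse signal within the scale of the initial prior, the posterior after $t$ EM iterations satisfies
\begin{align*}
\mathbb E\big[\norm{\bd\Phi(\bd z-\bd z^*)}^2\,\big|\,\bd y,\al^{(t)}\big]\leq\sigma^2\Big(k+\frac{D}{t+1}\Big)\cdot\mathrm{polylog}
\end{align*}
with high probability, for a suitable setting of the noise precision (Theorem \ref{thm:conv}). We assume no separation, no sign pattern and no minimum amplitude. The result covers the exponential dictionary of \cite{lin2022} at every decay rate, with the EM update unchanged. With capped variances, it also covers smooth blurs in any fixed dimension. Both cases follow from a deterministic theorem on dictionaries whose posterior covariances decay with distance (Theorem \ref{thm:general}).

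\emph{Methodology:} The term $D/t$ reflects a real slowness of EM. We remove it with a covariance-free algorithm that takes logarithmically many iterations and polylogarithmically many probe vectors (Section \ref{sec:method} and Theorem \ref{thm:fast}). For the exponential filter, its total cost is nearly linear in $D$.

\emph{Comparison:} We exhibit a problem on which EM beats the oracle-tuned Lasso and the sequential SBL algorithm by a factor of $\sqrt D$, up to logarithms (Proposition \ref{prop:sep}).

\section{Sparse Bayesian Learning}\label{sec:model}

\subsection{Generative Model}
SBL fits the model $\bd z\sim\mathcal N(\bd 0,\diag\{\al\}^{-1})$, $\bd y\,|\,\bd z\sim\mathcal N(\bd\Phi\bd z,\bI/\beta)$. The user fixes the noise precision $\beta$, and the prior precisions $\al$ are chosen to increase $p(\bd y\,|\,\al)$. Given $\al$, the posterior is $\mathcal N(\bd\mu,\bd\Sigma)$ with
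\begin{align}
\bd\Sigma=(\beta\bd\Phi^\top\bd\Phi+\diag\{\al\})^{-1},\qquad\bd\mu=\beta\bd\Sigma\bd\Phi^\top\bd y.
\end{align}
We judge it by its mean squared distance to the truth,
\begin{align}
\mathcal R(\al):=\norm{\bd\Phi(\bd\mu-\bd z^*)}^2+\mathrm{tr}(\bd\Phi\bd\Sigma\bd\Phi^\top),
\end{align}
which accounts for both the error and the spread of the posterior. The true signal is not random. For $1\leq k\leq D$, it is any element of
\begin{align}
\mathcal Z_k:=\{\bd z\in\R^D:\norm{\bd z}_0\leq k,\ \norm{\bd z}^2\leq k\},
\end{align}
and $\mathcal S$ denotes its support. We take $D\geq2$ and $\beta\geq1$, and write
\begin{align}
\Lambda:=\log(2\beta D).
\end{align}
The conditions $\norm{\bd z^*}^2\leq k$ and $\beta\geq1$ say that a prior of unit variance is wide enough. They can always be arranged by dividing $\bd y$ by a large number $A$, which adds $2\log A$ to $\Lambda$.

\subsection{Expectation-Maximization Algorithm}
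As in \cite{lin2022}, EM \cite{dempster1977} starts from $\al^{(0)}=\one$. It computes $\bd\mu$ and $\bd\Sigma$ at $\al^{(t)}$ and sets
\begin{align}
\alpha_j^{(t+1)}=\max\Big\{\amin,\ \frac1{\mu_j^2+\Sigma_{j,j}}\Big\}. \label{em}
\end{align}
Here $\amin\in\{0,1\}$. The choice $\amin=0$ is the usual algorithm. The choice $\amin=1$ is EM for the model in which no variance may exceed its initial value. We call $\al\in(0,\infty)^D$ \emph{admissible} if all its entries are at least $\amin$.

\subsection{Convolutional Dictionaries}
We study two families.
\begin{itemize}
\item \textbf{Exponential filter:} $\Phi_{i,j}=(1-\rho)^{i-j}$ for $D\geq i\geq j\geq1$, and $\Phi_{i,j}=0$ for $i<j$, with any $\rho\in[0,1]$. This is the convolutional dictionary of \cite{lin2022}. At $\rho=0$ it describes piecewise constant signals. We use $\amin=0$.
\item \textbf{Smooth blur:} The indices form the torus $(\Z/n\Z)^d$, so $D=n^d$, and $\Phi_{i,j}=\sum_{m\in\Z^d}f((i-j+nm)/w)$, with any width $w\in[1,n]$. We use $\amin=1$.
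\end{itemize}
The profile $f$ is fixed and has Fourier transform $\exp(-W)$. We require that $W$ be real and even on $\R^d$ and extend holomorphically to a tube $\{\xi+\im\eta:|\eta|<c_f\}$, on which
\begin{align}
\mathrm{Re}\,W\geq|\xi|^{c_f}-C_f,\qquad|\nabla W|\leq C_f(1+|\xi|)^{C_f} \label{profile}
\end{align}
for some $c_f,C_f>0$. All centered Gaussians qualify, as do products of hyperbolic secants.

\subsection{Previous Attempts to Analyze SBL}
One line of work describes the optima of the likelihood. Wipf and Rao \cite{wipf2004} showed that local optima are sparse and that, without noise, the global optimum is attained at the sparsest solution. Wipf \cite{wipf2011} showed how the penalty implicit in SBL adapts to correlations in the dictionary. These results do not identify the optimum that EM reaches.

A second line proves guarantees in special regimes. These include orthogonal designs and denoising \cite{yee2017,yu2024}, many measurement vectors \cite{khanna2022}, and large-system limits \cite{xiao2026}.

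A third line replaces EM. The sequential algorithm \cite{tipping2003} adds or removes one column at a time, and Ament and Gomes \cite{ament2021} obtain recovery guarantees through its link with stepwise regression. Other update rules are developed in \cite{wipf2009,balaji2026,ollila2026}.

\subsection{Other Approaches to Deconvolution}
Sharp guarantees for $\ell_1$ methods typically assume that the spikes are separated \cite{candes2014,tang2015} or positive \cite{denoyelle2017}. Without such assumptions, Fan and Guan \cite{fan2018} showed that total variation denoising, essentially the case $\rho=0$, is polynomially suboptimal. Methods designed around a particular dictionary can avoid this loss. Examples are $\ell_0$ minimization by dynamic programming \cite{jewell2018} and the Lasso after a multiscale change of basis \cite{kelner2021}. We do not improve on their rates. Our point is that EM, a general-purpose iteration with no multiscale design, comes within logarithmic factors of the optimum by itself.

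\section{Covariance-Free Inference by Doubling}\label{sec:method}
When $\bd\Phi=\bI$ and $\bd y=\bd0$, EM gives $\alpha_j^{(t)}=1+t\beta$, and so $\beta\mathcal R\geq D/(t+2)$. Irrelevant precisions thus grow slowly. Algorithm \ref{alg} lets them double at each step.

As in CoFEM, an iteration solves $K+1$ linear systems with a common matrix and never forms $\bd\Sigma$. The right-hand sides come from the data and from $K$ synthetic data sets drawn from the current model. A precision is raised if its posterior mean is smaller on the real data than on the synthetic data, and lowered otherwise. This is the convex-bounding update of Wipf and Nagarajan \cite{wipf2009}, with two changes. We restrict each step to a factor of two. We also estimate the variance term by a sum of squares, in the manner of \cite{papandreou2010,spielman2011}, so that its error is relative.

\begin{algorithm}[t]
\caption{\textsc{DoublingSBL}($\bd y,\bd\Phi,\beta,\amin,K$)}\label{alg}
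\begin{algorithmic}[1]
\State Set $\al\gets\one$ and $T\gets\lceil\log_2(1+\beta\norm{\bd\Phi}_F^2)\rceil$.
\For{$t=0,\ldots,T-1$}
\State Draw $\tilde{\bd z}_l\sim\mathcal N(\bd0,\diag\{\al\}^{-1})$ for $l=1,\ldots,K$.
\State Draw $\tilde{\bd y}_l\sim\mathcal N(\bd\Phi\tilde{\bd z}_l,\bI/\beta)$ for $l=1,\ldots,K$.
\State Let $\mathbf A:=\beta\bd\Phi^\top\bd\Phi+\diag\{\al\}$.
\State Solve $\mathbf A\bd\mu=\beta\bd\Phi^\top\bd y$ and all $\mathbf A\bd m_l=\beta\bd\Phi^\top\tilde{\bd y}_l$.
\For{$j=1,\ldots,D$}
\State Set $\kappa_j\gets(K^{-1}\sum_lm_{l,j}^2)^{1/2}/|\mu_j|\in(0,\infty]$.
\State Project $\kappa_j$ onto $[\max\{1/2,\amin/\alpha_j\},\,2]$.
\State Set $\alpha_j\gets\kappa_j\alpha_j$.
\EndFor
\EndFor
\State\Return $\al$
\end{algorithmic}
\end{algorithm}

For our dictionaries $T=O(\Lambda)$, and we will show that $K=O(\Lambda^2)$ suffices. For the exponential filter, each system reduces to a tridiagonal one (Eq. \eqref{tridiag}). The entire algorithm then takes $O(D\Lambda^3)$ arithmetic operations.

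\section{Theoretical Analysis}\label{sec:theory}
We first show that a good value of the likelihood implies a small risk. We then show that EM reaches such a value.

\noindent\textbf{Notation} Inequalities between vectors are entrywise, and unmarked norms are Euclidean or spectral. Let $\bd\Psi:=\sqrt\beta\bd\Phi$, with nonzero columns $\bd\psi_j$. Let $\bd v^*:=\bd\Psi\bd z^*$, $\bd e:=\sqrt\beta\bd\varepsilon$ and $\bd v:=\bd v^*+\bd e$. For $\al\in(0,\infty]^D$ and any data vector $\bd x$, put
\begin{align*}
\bC&:=\bI+\bd\Psi\diag\{\al\}^{-1}\bd\Psi^\top,\qquad H(\al):=\log\det\bC,\\
L(\al;\bd x)&:=H(\al)+\bd x^\top\bC^{-1}\bd x .
\end{align*}
Then $L(\al;\bd v)=-2\log p(\bd y\,|\,\al)+\text{const}$. Let $\bC_{-j}$ be $\bC$ with $\alpha_j$ set to $\infty$. Following \cite{tipping2003}, define
\begin{align*}
s_j(\al)&:=\bd\psi_j^\top\bC_{-j}^{-1}\bd\psi_j,& q_j(\al;\bd x)&:=\bd\psi_j^\top\bC_{-j}^{-1}\bd x,\\
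\ell_j(\al)&:=s_j/(\alpha_j+s_j),&\theta_j(\al;\bd x)&:=q_j^2/s_j .
\end{align*}
We call $\ell_j$ the \emph{leverage} and $\theta_j$ the \emph{score} of index $j$. Note that $s_j$, $q_j$ and $\theta_j$ do not depend on $\alpha_j$.

\subsection{A Theory for the Likelihood}
The first lemma collects standard facts.

\begin{lemma}\label{lem:basic}
(i) We have $\Sigma_{j,j}=1/(\alpha_j+s_j)$, $\mu_j=q_j(\al;\bd v)\Sigma_{j,j}$ and $\ell_j=\bd\psi_j^\top\bC^{-1}\bd\psi_j/\alpha_j$, so that $\sum_j\ell_j=\mathrm{tr}(\bI-\bC^{-1})$. Also,
\begin{align}
\begin{split}
H(\al)&=\log\det\bC_{-j}-\log(1-\ell_j),\\
\bd x^\top\bC^{-1}\bd x&=\bd x^\top\bC_{-j}^{-1}\bd x-\ell_j\theta_j .
\end{split}\label{loo}
\end{align}
Hence $-\partial H/\partial\log\alpha_j=\ell_j$ and
\begin{align}
g_j(\al;\bd x):=-\frac{\partial L(\al;\bd x)}{\partial\log\alpha_j}=\ell_j-\ell_j(1-\ell_j)\theta_j. \label{grad}
\end{align}

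(ii) We have
\begin{align}
\bd x^\top\bC^{-1}\bd x&=\min_{\bd z}\ \norm{\bd x-\bd\Psi\bd z}^2+\textstyle\sum_i\alpha_iz_i^2,\label{ridge}\\
s_j(\al)&=\min_{\bd u:\,u_j=1}\ \norm{\bd\Psi\bd u}^2+\textstyle\sum_{i\neq j}\alpha_iu_i^2.\label{svar}
\end{align}
The minimizer $\bd u^j$ in Eq. \eqref{svar} has entries $u^j_i=\Sigma_{i,j}/\Sigma_{j,j}$. It satisfies $\bd\Psi\bd u^j=\bC_{-j}^{-1}\bd\psi_j$ and $\bd\psi_i^\top\bd\Psi\bd u^j=-\alpha_iu_i^j$ for $i\neq j$. The function $s_j$ is nondecreasing in $\al$, and $s_j(c\al)\geq c\,s_j(\al)$ for $0<c\leq1$.

(iii) The EM update $\al^+$ of an admissible $\al$ satisfies
\begin{align}
\alpha_j+(1-\theta_j(\al;\bd v))\,s_j\ \leq\ \alpha_j^+\ \leq\ \alpha_j+s_j. \label{sandwich}
\end{align}
Replacing $\alpha_j$ by $\alpha_j^+$ on any subset of the indices does not increase $L(\al;\bd v)$.
\end{lemma}
\begin{proof}
Part (i) follows from the rank-one update formulas for the inverse and the determinant \cite{tipping2003}. Eq. \eqref{ridge} is the value of a ridge regression, whose residual is $\bC^{-1}\bd x$. Taking $\bd x=\bd\psi_j$ and deleting column $j$ gives Eq. \eqref{svar}. The rest of (ii) is read off from Eq. \eqref{svar} and its normal equations. For (iii), observe that $1/(\mu_j^2+\Sigma_{j,j})=(\alpha_j+s_j)/(1+\ell_j\theta_j)$, and use $1-x\leq1/(1+x)\leq1$. The EM surrogate is a sum of the terms $\log\alpha_j-\alpha_j(\mu_j^2+\Sigma_{j,j})$, and Eq. \eqref{em} maximizes each term subject to $\alpha_j\geq\amin$. A partial update therefore does not decrease the surrogate, nor the likelihood \cite{dempster1977}.
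\end{proof}

\begin{definition}[Quiet Noise]
The noise is $\tau$-quiet if $\theta_j(\al;\bd e)\leq\tau$ for all $j$ and all $\al\in(0,\infty]^D$ with entries at least $\amin/2$.
\end{definition}

The largest noise score is a ridge version of the post-selection statistic of Berk et al. \cite{berk2013}. The next lemma relates the risk to the \emph{excess objective}
\begin{align}
G(\al):=L(\al;\bd v)-\norm{\bd e}^2+k.
\end{align}

\begin{lemma}\label{lem:risk}
Let $\bd z^*\in\mathcal Z_k$, let the noise be $\tau$-quiet with $\tau\leq1/4$, and let $\al$ be admissible. Put $E:=\bd v^{*\top}\bC^{-1}\bd v^*$. Then, for every $\hal\in(0,\infty]^D$ with $\hal\geq\al$,
\begin{gather}
E/2-k\leq L(\al;\bd v)-L(\al;\bd e)\leq2E+2k,\label{cross}\\
L(\al;\bd e)-L(\hal;\bd e)\geq(1-\tau)\big(H(\al)-H(\hal)\big).\label{noisegain}
\end{gather}
Moreover, $\beta\mathcal R(\al)\leq4G(\al)$.
\end{lemma}
\begin{proof}
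Let $\bC':=\bC+\sum_{j\in\mathcal S}\bd\psi_j\bd\psi_j^\top$. Passing from $\bC$ to $\bC'$ changes at most $k$ precisions and keeps them at least $\amin/2$. By Eq. \eqref{loo}, $\bd e^\top\bC^{-1}\bd e-\bd e^\top\bC'^{-1}\bd e\leq\tau k$. The analogue of Eq. \eqref{ridge} with $\bC$ in place of $\bI$ gives, for real $c$,
\begin{align*}
\bd e^\top\bC'^{-1}\bd e\leq(\bd e-c\bd v^*)^\top\bC^{-1}(\bd e-c\bd v^*)+c^2\norm{\bd z^*}^2 .
\end{align*}
Thus $2c\,\bd v^{*\top}\bC^{-1}\bd e\leq c^2(E+k)+\tau k$. The choices $c=-1/2$ and $c=1$ yield Eq. \eqref{cross}. Eq. \eqref{noisegain} follows by integrating $g_j(\cdot\,;\bd e)\geq(1-\tau)\ell_j$ along an increasing path.

With all $\hat\alpha_j=\infty$, Eq. \eqref{noisegain} reads $\bd e^\top(\bI-\bC^{-1})\bd e\leq\tau H$. Together with Eq. \eqref{cross}, this gives $G\geq E/2+(1-\tau)H$. On the other hand, $\bd\Psi\bd\mu-\bd v^*=-\bC^{-1}\bd v^*+(\bI-\bC^{-1})\bd e$ has squared norm at most $2E+2\tau H$, because $\bd0\prec\bC^{-1}\preceq\bI$. Finally, $\mathrm{tr}(\bd\Psi\bd\Sigma\bd\Psi^\top)=\mathrm{tr}(\bI-\bC^{-1})\leq H$.
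\end{proof}

In particular, $G\geq0$. An upper bound on $G(\al)$ therefore also bounds the gap between $L(\al;\bd v)$ and its \emph{global} infimum over admissible precisions.

\subsection{A Theory for the EM Trajectory}
Give the indices a metric, and let $V(r)$ be the largest number of indices in a closed ball of radius $r$. Fix a number $P\geq D$ such that, for all $j$ and all admissible $\al$,
\begin{align}
\norm{\bd\psi_j}^2\leq P,\qquad s_j(\al)\geq1/P. \label{range}
\end{align}
For $a\leq P$, call $r>0$ a \emph{screening radius at level $a$} if every admissible $\al\leq a\one$ satisfies
\begin{align}
|\Sigma_{i,j}|\leq P^{-6}\,\Sigma_{j,j}\quad\text{whenever }\dist(i,j)>r. \label{screen}
\end{align}
The name is borrowed from spatial statistics \cite{stein2002}.

\begin{definition}[Screened Dictionary]\label{def:screened}
Let $1\leq M\leq P$, let $B\geq1$, and let $\mathcal E$ be a set of indices. The matrix $\bd\Psi$ is $(M,B,\mathcal E)$-screened if there are numbers $p_t>0$ and nondecreasing sequences $(a_t),(b_t),(r_t)$, indexed by $0\leq t\leq D+1$, with the following properties. First, $a_0=b_0=1$, $b_t\leq a_t\leq P$, and $r_t$ is a screening radius at level $a_t$. Second, for $0\leq t\leq D$:
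\begin{enumerate}
\item[(S1)] $s_j(a_t\one)\leq a_{t+1}-a_t$ for all $j$;
\item[(S2)] $s_j(b_t\one)\geq b_{t+1}-b_t$ if $\dist(j,\mathcal E)>r_t$;
\item[(S3)] $\ell_j(\al)\leq p_t$ for all $j$ if $\frac12b_t\one\leq\al\leq a_{t+1}\one$;
\item[(S4)] $p_t\,V((M+2)r_{t+1})\leq B$.
\end{enumerate}
Third, $4\sum_{t=0}^Dp_t\leq M$.
\end{definition}

The definition involves neither the signal nor the noise. The sequences $a_t$ and $b_t$ describe how fast EM shrinks the prior in the absence of data, and $\mathcal E$ allows for edge effects. The essential condition is (S4). As the prior shrinks, the screening radius may grow, but a ball of about that radius must have small total leverage.

\begin{theorem}\label{thm:general}
Let $\bd\Psi$ be $(M,B,\mathcal E)$-screened. Suppose that $\norm{\bd e}\leq P$ and that the noise is $1/(8M)$-quiet. Then, for every $\bd z^*\in\mathcal Z_k$ and every $t\geq0$, the iterates of Eq. \eqref{em} satisfy
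\begin{align*}
G(\al^{(t)})\leq C\Big[(k+|\mathcal E|)B\log^2P+M\Big(1+\frac D{t+1}\Big)\log P\Big],
\end{align*}
where $C$ is an absolute constant.
\end{theorem}

The proof never determines what EM does near a cluster of spikes. We compare $L(\al^{(t)};\bd v)$ with the objective of a reference prior on pure noise. Far from the spikes, the two objectives fall by the same amount. Near the spikes, the first does not rise, and (S4) limits how far the second can fall. The gap is $O(k)$ at the wide initial prior, so it stays small while the reference objective descends toward $\norm{\bd e}^2$. The argument also needs a bound on how fast the influence of the spikes spreads over many iterations. Appendix \ref{app:general} contains the details.

\subsection{A Theory for Convolutional Dictionaries}
Both of our families are screened, which leads to the main result.

\begin{theorem}\label{thm:conv}
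Each of the following bounds holds with probability at least $1-1/D$, simultaneously for all $k$, all $\bd z^*\in\mathcal Z_k$ and all EM iterations $t\geq0$.

(a) There are absolute constants $c,C>0$ such that, for the exponential filter with any $\rho\in[0,1]$ and $\beta\sigma^2\leq c\Lambda^{-2}$,
\begin{align}
\beta\mathcal R(\al^{(t)})\leq4G(\al^{(t)})\leq C\Big(k\Lambda^4+\frac{D\Lambda^2}{t+1}\Big).
\end{align}

(b) There is a constant $C=C(f,d)$ such that, for the smooth blur with any $w\in[1,n]$ and $\beta\sigma^2\leq\Lambda^{-C}$,
\begin{align}
\beta\mathcal R(\al^{(t)})\leq4G(\al^{(t)})\leq\Lambda^C\Big(k+\frac D{t+1}\Big).
\end{align}
\end{theorem}

Theorem \ref{thm:conv} is proved in Appendix \ref{app:conv}. We draw three conclusions from it. (1) Take $\beta$ at its upper limit, a choice that does not require knowing $k$. Then the risk in (a) is $O(\sigma^2k\Lambda^6)$ for all $t\geq D/k$, so no early stopping is needed. Since $\norm{\bd\Phi^{-1}}\leq2$, the same bound holds for $\norm{\bd\mu-\bd z^*}^2$. (2) This rate is minimax up to logarithms. Indeed, $\bd\Phi\mathcal Z_k$ contains a $k$-dimensional ball of radius $\sqrt k/2$, on which every estimator has worst-case risk of order at least $\sigma^2k$. The same argument applies in (b) whenever $k$ well-separated spikes fit on the torus. (3) For $t\geq D/k$, EM optimizes the nonconvex SBL objective globally, up to an additive error $k\Lambda^{O(1)}$.

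Some inflation of the noise level is necessary. For $\bd\Phi=\bI$ and $\beta=1/\sigma^2$, maximizing the likelihood gives $\mu_j=y_j(1-\sigma^2/y_j^2)_+$, whose risk at $\bd z^*=\bd0$ is of order $\sigma^2D$.

The comparison behind Theorem \ref{thm:general} also applies to Algorithm \ref{alg}, as we show in Appendix \ref{app:fast}.

\begin{theorem}\label{thm:fast}
Fix $\bd z^*\in\mathcal Z_k$, and run Algorithm \ref{alg} with $K\geq C\Lambda^2$ and exact linear solves. With probability at least $1-2/D$, its output satisfies

(a) $\beta\mathcal R\leq Ck\Lambda^2$ for the exponential filter, if $\beta\sigma^2\leq c/\Lambda$;

(b) $\beta\mathcal R\leq k\Lambda^C$ for the smooth blur, if $\beta\sigma^2\leq\Lambda^{-C}$.

\noindent The constants are absolute in (a) and depend only on $f,d$ in (b).
\end{theorem}

\subsection{Comparison with the Lasso and the Sequential Algorithm}
Neither convex relaxation nor local optimality gives these guarantees. Part (ii) below is a version, for a single signal, of the phenomenon found in \cite{fan2018}.

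\begin{prop}\label{prop:sep}
Let $\rho=0$, $\bd z^*=(1,-1,0,\ldots,0)$, $\sigma=D^{-1/4}$ and $\beta=c\sqrt D/\log^2D$, with $c>0$ a small constant. With probability tending to one as $D\to\infty$:

(i) EM has $\mathcal R(\al^{(t)})=O(\log^6D/\sqrt D)$ for all $t\geq D$.

(ii) For every $\lambda\geq0$, the minimizer $\hat{\bd z}$ of $\frac12\norm{\bd y-\bd\Phi\bd z}^2+\lambda\norm{\bd z}_1$ has $\norm{\bd\Phi(\hat{\bd z}-\bd z^*)}^2\geq c'$, for an absolute $c'>0$.

(iii) The prior with all variances zero is a strict local maximum of the likelihood and has $\mathcal R=1$. The sequential algorithm, started from the empty set, stops there.
\end{prop}
\begin{proof}
Part (i) is Theorem \ref{thm:conv}. Note that $\bd\Phi\bd z^*=(1,0,\ldots,0)$.

For (ii), let $\bd r:=\bd y-\bd\Phi\hat{\bd z}$. By optimality, $\sum_{i\geq j}r_i$ lies in $[-\lambda,\lambda]$ and equals $\lambda\,\mathrm{sign}(\hat z_j)$ if $\hat z_j\neq0$. Suppose that $\lambda\geq1$ and $\norm{\bd\Phi(\hat{\bd z}-\bd z^*)}<1/2$. Then $\hat z_1>0>\hat z_2$, so $r_1=2\lambda\geq2$. This is impossible when $|\varepsilon_1|\leq1$. For $\lambda<1$, take at least $\sqrt D/2$ disjoint blocks of $m=\lfloor\sqrt D\rfloor$ consecutive indices in $\{2,\ldots,D\}$. The block sums of $\bd\varepsilon$ are independent Gaussians with variance tending to one, so a constant fraction of them exceed $3$. Each block sum of $\bd r$ is at most $2$. On each of those blocks, $\bd\Phi\hat{\bd z}$ therefore has sum at least $1$ and squared norm at least $1/m$.

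For (iii), the noise is $1/8$-quiet by Appendix \ref{app:conv}. When all variances vanish, $\theta_j(\al;\bd v)\leq1/4+2\beta/D<1$ for every $j$. By Eq. \eqref{loo}, the derivative of $L$ in each variance is $s_j(1-\theta_j)>0$. Activating any one column changes $L$ by $-\log(1-\ell_j)-\ell_j\theta_j>0$.
\end{proof}

\section{Conclusion}
We proved that EM for SBL deconvolves arbitrary spike trains at the minimax rate up to logarithms, after an explicit number of iterations and however wide the filter is. A wide initial prior and the decay of posterior covariances keep EM away from the bad optima of its objective. A covariance-free algorithm achieves the same with polylogarithmically many linear solves. Our constants and powers of $\Lambda$ are not optimized. We have not treated a learned $\beta$, the Rademacher estimator used in CoFEM, or uncapped EM for smooth blurs.

\appendices

\section{Proof of Theorem \ref{thm:general}}\label{app:general}
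We first show that index $j$ barely depends on anything outside its screening ball.

\begin{lemma}[Locality]\label{lem:local}
Assume Eq. \eqref{range}, $\norm{\bd e}\leq P$, $\bd z^*\in\mathcal Z_k$, and $\tau$-quiet noise with $P^{-6}\leq\tau\leq1/4$. Let $r$ be a screening radius at level $a\leq P$. Let $\al,\hal\leq a\one$ be admissible and agree within distance $r$ of $j$. Then
\begin{align}
s_j(\al)\geq(1-P^{-9})\,s_j(\hal). \label{slocal}
\end{align}
If also $\dist(j,\mathcal S)>r$, then
\begin{align}
\theta_j(\al;\bd v)\leq4\tau,\qquad|g_j(\al;\bd v)-g_j(\hal;\bd e)|\leq2P^{-3}. \label{glocal}
\end{align}
\end{lemma}
\begin{proof}
For $i\neq j$, differentiating $\bC_{-j}^{-1}$ gives
\begin{align*}
\partial s_j/\partial\alpha_i=(u_i^j)^2,\qquad\partial q_j(\al;\bd e)/\partial\alpha_i=-u_i^j\tilde\mu_i .
\end{align*}
Here $\tilde{\bd\mu}$ is the minimizer in Eq. \eqref{ridge} for the data $\bd e$ with column $j$ deleted, so $|\tilde\mu_i|\leq\norm{\bd e}/\sqrt{\alpha_i}$. Along the segment from $\al$ to $\hal$, every coordinate that moves has $|u_i^j|\leq P^{-6}$. Integrating,
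\begin{align*}
|s_j(\al)-s_j(\hal)|&\leq D\cdot P^{-12}\cdot P\leq P^{-10},\\
|q_j(\al;\bd e)-q_j(\hal;\bd e)|&\leq D\cdot P^{-6}\cdot P\cdot2\sqrt P\leq2P^{-7/2}.
\end{align*}
Since $s_j\geq1/P$, we obtain Eq. \eqref{slocal} and $|\ell_j(\al)-\ell_j(\hal)|\leq P^{-9}$.

Now let $\dist(j,\mathcal S)>r$. Because $\norm{\bd z^*}_1\leq k\leq P$,
\begin{align*}
|q_j(\al;\bd v^*)|=\big|\textstyle\sum_{i\in\mathcal S}\alpha_iu_i^jz_i^*\big|\leq P^{-4}.
\end{align*}
Put $\zeta:=q_j(\al;\bd v)/\sqrt{s_j(\al)}$ and $\hat\zeta:=q_j(\hal;\bd e)/\sqrt{s_j(\hal)}$. Then $|\hat\zeta|\leq\sqrt\tau$ and $|\zeta|\leq\sqrt\tau+P^{-7/2}\leq2\sqrt\tau\leq1$, which bounds the score. The estimates above also give $|\zeta-\hat\zeta|\leq3P^{-3}+P^{-9}$. By Eq. \eqref{grad}, the two gradients differ by at most $2P^{-9}+|\zeta-\hat\zeta|/2\leq2P^{-3}$.
\end{proof}

For the rest of this appendix, let $\tau:=1/(8M)$, $\mathcal X:=\mathcal S\cup\mathcal E$ and
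\begin{align*}
\mathcal N_t:=\{j:\dist(j,\mathcal X)\leq(M+1)r_t\}.
\end{align*}
Lemma \ref{lem:local} alone would let the spikes affect a new screening ball at every iteration. The next lemma shows that their effect on the precisions is confined to $\mathcal N_t$, up to a factor of two in the lower barrier.

\begin{lemma}[Barriers]\label{lem:barrier}
For $t\leq D$, we have $\al^{(t)}\leq a_t\one$, and $\alpha_j^{(t)}\geq b_t/2$ for all $j\notin\mathcal N_t$.
\end{lemma}
\begin{proof}
The upper bound follows by induction from Eq. \eqref{sandwich}, the monotonicity of $s_j$, and (S1).

For the lower bound, fix $t_0\leq D$ and let $r:=r_{t_0}$. Define
\begin{align*}
\omega_j:=\min\Big\{1,\frac{(\dist(j,\mathcal X)-r)_+}{Mr}\Big\},\qquad\nu_t:=\frac2M\sum_{t'<t}p_{t'} .
\end{align*}
We claim that $\alpha_j^{(t)}\geq(\omega_j-\nu_t)b_t$ for all $j$ and all $t\leq t_0$. This suffices, because $\nu_{t_0}\leq1/2$ and $\omega_j=1$ outside $\mathcal N_{t_0}$.

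The claim is clear for $t=0$. Assume it for some $t<t_0$, fix $j$, and put $c:=\omega_j-\nu_t$. There is nothing to prove unless $c>0$, and then $\dist(j,\mathcal X)>r\geq r_t$. Let $\hal$ equal $\al^{(t)}$ within distance $r$ of $j$ and equal $a_t$ elsewhere. On that ball, $\omega_i\geq\omega_j-1/M$. Hence $\hal\geq c'b_t\one$ with $c':=(c-1/M)_+\leq1$. By Lemma \ref{lem:basic}(ii) and (S2),
\begin{align*}
s_j(\hal)\geq c's_j(b_t\one)\geq c'(b_{t+1}-b_t).
\end{align*}
Since $(1-4\tau)(1-P^{-9})\geq1-1/M$, Eq. \eqref{sandwich} and Lemma \ref{lem:local} give
\begin{align*}
\alpha_j^{(t+1)}&\geq c\,b_t+(1-1/M)\,c'(b_{t+1}-b_t)\\
&\geq c\,b_{t+1}-(2/M)(b_{t+1}-b_t).
\end{align*}
By (S2) and (S3), $1-b_t/b_{t+1}\leq\ell_j(b_t\one)\leq p_t$. The last line is therefore at least $(\omega_j-\nu_{t+1})b_{t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
For $t\leq D$, let the reference prior $\hal^{(t)}$ equal $a_t$ on $\mathcal N_t$ and equal $\al^{(t)}$ elsewhere. Then $\hal^{(0)}=\one$, and Lemma \ref{lem:barrier} gives $\frac12b_t\one\leq\hal^{(t)}\leq a_t\one$. Moreover, $\hal^{(t+1)}\geq\hal^{(t)}$. This is clear on $\mathcal N_{t+1}$. Elsewhere it follows from Eq. \eqref{sandwich}, as the score is at most $4\tau<1$. Define
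\begin{align}
F_t:=L(\al^{(t)};\bd v)-L(\hal^{(t)};\bd e).
\end{align}
At $\al=\one$, Eq. \eqref{ridge} gives $E\leq\norm{\bd z^*}^2\leq k$. So $F_0\leq4k$ by Eq. \eqref{cross}.

Let $\mathcal Y_t:=\{j:\dist(j,\mathcal X)\leq(M+2)r_{t+1}\}$, and put $\Delta_{t,j}:=\log(\hat\alpha_j^{(t+1)}/\hat\alpha_j^{(t)})\geq0$. We move both vectors from time $t$ to time $t+1$ in two stages.

\emph{Stage 1: the indices in $\mathcal Y_t$.} By Lemma \ref{lem:basic}(iii), $L(\al;\bd v)$ does not increase. Along the path of the reference prior, $g_j\leq\ell_j\leq p_t$ by (S3). So $L(\hal;\bd e)$ decreases by at most $p_t\sum_{j\in\mathcal Y_t}\Delta_{t,j}$.

\emph{Stage 2: the remaining indices.} These have the same initial and final values in both vectors, and we move them along a common segment. Throughout, the two vectors are admissible, are at most $a_{t+1}\one$, and differ only on $\mathcal N_{t+1}$. Every moving index is farther than $r_{t+1}$ from $\mathcal N_{t+1}\supseteq\mathcal S$. By Eq. \eqref{glocal}, the changes in the two objectives differ by at most $2P^{-3}\sum_j\Delta_{t,j}$.

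We now sum over time, using $\sum_t\Delta_{t,j}\leq\log P$. The second stages contribute at most $2P^{-3}D\log P\leq1$. For the first stages, rank all indices by their distance from each $x\in\mathcal X$. If the index of rank $i$ lies within $(M+2)r_{t+1}$ of $x$, then (S4) forces $p_t\leq B/i$. Consequently, for all $t\leq D$,
\begin{align}
F_t\leq4k+1+|\mathcal X|\sum_{i=1}^D\frac Bi\log P. \label{Fbound}
\end{align}

Since $\bC^{-1}\preceq\bI$, we have $G(\al^{(t)})\leq F_t+k+H(\hal^{(t)})$. At $\hal^{(t)}\geq\one$, each eigenvalue $\lambda$ of $\bC-\bI$ is at most $DP\leq P^2$, and $\log(1+\lambda)\leq\frac\lambda{1+\lambda}(1+\log(1+\lambda))$. The numbers $\lambda/(1+\lambda)$ sum to $\sum_j\ell_j\leq Dp_t$. Hence
\begin{align}
H(\hal^{(t)})\leq(1+\log(1+P^2))\,Dp_t. \label{Hbound}
\end{align}
Finally, let $t\geq0$ be arbitrary. Some $t'\leq\min\{t,D\}$ has $p_{t'}\leq M/(\min\{t,D\}+1)$. EM never increases $G$, so Eqs. \eqref{Fbound} and \eqref{Hbound} at time $t'$ complete the proof.
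\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
We check the hypotheses of Theorem \ref{thm:general} and then apply Lemma \ref{lem:risk}. In both cases, $P:=C_0\beta D^2$ for a large constant $C_0$, so $\log P=O(\Lambda)$. Since $\beta\sigma^2\leq1$, Markov's inequality gives $\norm{\bd e}\leq P$ with probability at least $1-1/(2D)$.

\subsection{Exponential Filter}
Let $\gamma:=1-\rho$ and $\dist(i,j):=|i-j|$. The inverse dictionary is bidiagonal, with $(\bd\Phi^{-1}\bd x)_i=x_i-\gamma x_{i-1}$ and $x_0:=0$. Thus $\norm{\bd\Phi^{-1}}\leq2$ and $s_j\geq\beta/4$. Also $\norm{\bd\psi_j}^2\leq\beta D$, so Eq. \eqref{range} holds.

\subsubsection{Screening}
We can write
\begin{align}
\bd\Sigma=\bd\Phi^{-1}\mathbf J^{-1}\bd\Phi^{-\top},\quad\mathbf J:=\beta\bI+\bd\Phi^{-\top}\diag\{\al\}\bd\Phi^{-1}. \label{tridiag}
\end{align}
If $\al\leq a\one$, then $\mathbf J$ is tridiagonal with spectrum in $[\beta,\beta\chi^2]$, where $\chi:=\sqrt{1+4a/\beta}$. We argue as in \cite{demko1984}. By Chebyshev approximation, $\mathbf J^{-1}$ is within $2\beta^{-1}\exp(-m/\chi)$ of a polynomial in $\mathbf J$ of degree less than $m$. The entries of that polynomial vanish at distance $m$ or more from the diagonal. Therefore $|\Sigma_{i,j}|\leq8\exp(-(|i-j|-1)/\chi)$. For $a\leq P$ we have $\Sigma_{j,j}\geq1/(2P)$, so there is a screening radius at level $a$ of size
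\begin{align}
O\big(\Lambda\sqrt{1+a/\beta}\big). \label{exp-radius}
\end{align}

\subsubsection{Growth}
Let $h_t:=\min\{t+1,1/\rho\}$, and define
\begin{align*}
a_{t+1}:=a_t+4\beta h_t,\qquad b_{t+1}:=b_t+\beta h_t/96 .
\end{align*}
Since $h_t$ is nondecreasing and $h_t/(t+1)$ is nonincreasing,
\begin{align*}
a_t\leq4\beta(t+1)h_t,\qquad b_t\geq\beta\,t\,h_t/192 .
\end{align*}
In particular $a_{D+1}\leq P$. By Eq. \eqref{exp-radius}, we may take $r_t:=C_1(t+1)\Lambda$ for a large constant $C_1$.

In Eq. \eqref{svar}, choose $\bd u$ so that $\bd\Phi\bd u$ vanishes before $j$ and equals $\gamma^i(1-i/m)_+$ at $j+i$, for an integer $m\geq1$. Then $u_j=1$, and the other nonzero entries are $u_{j+i}=-\gamma^i/m$ for $1\leq i\leq m$. Hence
\begin{align}
s_j(a\one)\leq\beta m+a/m. \label{exp-upper}
\end{align}
With $m=2(t+1)$, this gives $s_j(a_t\one)\leq4\beta(t+1)$. We also have $s_j\leq\norm{\bd\psi_j}^2\leq\beta/\rho$. Together these prove (S1) for every $t$.

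For (S2), let $\mathcal E:=\{D\}$ and $D-j>r_t$. Consider the tent $x_i:=(1-|i-j|/m)_+$ with $m:=\lceil h_t/8\rceil\leq h_t$. It vanishes at $D+1$, so $(\bd\Phi^{-\top}\bd x)_i=\gamma(x_i-x_{i+1})+\rho x_i$ for all $i$. As $\rho\leq1/m$,
\begin{align*}
\norm{\bd\Phi^{-\top}\bd x}^2\leq\frac4m+2\rho^2m\leq\frac{48}{h_t},\qquad\sum_{i\neq j}x_i^2\leq m-1\leq\frac t4 .
\end{align*}
Whenever $u_j=1$, we have $1=(\bd\Phi^{-\top}\bd x)^\top\bd\Phi\bd u-\sum_{i\neq j}x_iu_i$. The Cauchy--Schwarz inequality and Eq. \eqref{svar} yield
\begin{align*}
\frac1{s_j(b_t\one)}\leq\frac{48}{\beta h_t}+\frac t{4b_t}\leq\frac{96}{\beta h_t},
\end{align*}
which is (S2).

For $t\geq1$ and $\al$ as in (S3), $\ell_j\leq2s_j(a_{t+1}\one)/b_t\leq8\beta h_{t+1}/b_t=O(1/t)$. Since leverages never exceed one, (S3) holds for all $t$ with $p_t:=C_2/(t+1)$. We may thus take $M=O(\Lambda)$. As $V(r)\leq2r+1$, (S4) holds with $B=O(\Lambda^2)$.

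\subsubsection{Noise}
Because $\bd\Psi$ is invertible, $\bC_{-j}^{-1}$ extends continuously to $\al\in[0,\infty]^D$. When a single $\alpha_i$ runs from $0$ to $\infty$, the Sherman--Morrison formula shows that $\bC_{-j}^{-1}$ traces the segment between its two extreme values (compare \cite{bental1990}). The function $(q,s)\mapsto q^2/s$ is convex. Treating one coordinate at a time, we find that $\theta_j(\al;\bd e)$ is maximized at a point of $\{0,\infty\}^D$.

At such a point, $\bC_{-j}^{-1}$ projects onto the orthogonal complement of the columns in $\mathcal A:=\{i\neq j:\alpha_i=0\}$. The score is the squared inner product of $\bd e$ with the normalized projection of $\bd\psi_j$. Cutting off any column at the next element of $\mathcal A$ changes it by a multiple of a column in $\mathcal A$. After this is done, the columns in $\mathcal A$ have disjoint supports and the same span, and column $j$ overlaps at most one of them. The projection of $\bd\psi_j$ thus depends only on $j$ and its two neighbors in $\mathcal A$, if they exist. This leaves at most $D^3$ unit vectors. By a Gaussian union bound, with probability at least $1-1/(2D)$,
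\begin{align}
\sup_{j,\al}\theta_j(\al;\bd e)=O(\beta\sigma^2\Lambda). \label{exp-noise}
\end{align}
This is at most $1/(8M)$ when $\beta\sigma^2\leq c\Lambda^{-2}$, which proves (a).

\subsection{Smooth Blur}
We use the Euclidean metric on the torus, and constants may depend on $f$ and $d$. By Poisson summation, the eigenvalues of $\bd\Phi$ are the values on $(2\pi/n)\Z^d\cap[-\pi,\pi)^d$ of
\begin{align}
\hat\phi(\xi):=w^d\sum_{m\in\Z^d}\exp\big(-W(w(\xi+2\pi m))\big). \label{symbol}
\end{align}
Eq. \eqref{profile} makes $f$ decay exponentially. The entries of $\bd\Phi$ are therefore bounded, and $\norm{\bd\psi_j}^2=O(\beta D)$. All columns have equal norm, so $\norm{\bd\psi_j}^2\geq\norm{\bd\Psi}^2/D$, and $\norm{\bd\Psi}\geq\exp(-W(0))$. For $\al\geq\frac12\one$, it follows that $s_j\geq\norm{\bd\psi_j}^2/(1+2\norm{\bd\Psi}^2)\geq1/P$. Thus Eq. \eqref{range} holds.

\subsubsection{Screening}
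Evaluate Eq. \eqref{symbol} at $\xi+\im\eta$ with $w|\eta|<c_f$. By Eq. \eqref{profile}, there is $1\leq\Omega\leq\Lambda^{O(1)}$ such that the terms with $w|\xi+2\pi m|>\Omega$ contribute at most $P^{-10}$ in total. There is also $\eta_0\geq\Lambda^{-O(1)}$ such that, for $w|\eta|\leq\eta_0$, all other terms have argument in $[-\pi/4,\pi/4]$. Their sum has modulus $O(D)$, and its square has nonnegative real part. Hence
\begin{align}
\mathrm{Re}\,\beta\hat\phi(\xi+\im\eta)^2\geq-1/4\qquad\text{for }|\eta|\leq\eta_0/w. \label{accretive}
\end{align}

We apply the argument of Combes and Thomas \cite{combes1973}. Extend a finite $\al\geq\frac12\one$ periodically to $\Z^d$. Let $\mathbf A$ be the operator on $\ell^2(\Z^d)$ given by $\diag\{\al\}$ plus the convolution with symbol $\beta\hat\phi^2$. Multiplying each entry $A_{i,j}$ by $\exp(\eta^\top(i-j))$ shifts the symbol by $\im\eta$ and leaves $\diag\{\al\}$ unchanged. By Eq. \eqref{accretive}, the resulting operator has real part at least $1/4$, so its inverse has norm at most $4$. That inverse has entries $\exp(\eta^\top(i-j))(\mathbf A^{-1})_{i,j}$. This is clear for imaginary $\eta$, where the operation is a unitary conjugation, and it extends by analyticity. Therefore
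\begin{align*}
|(\mathbf A^{-1})_{i,j}|\leq4\exp(-\eta_0|i-j|/w).
\end{align*}
Now $\Sigma_{i,j}=\sum_m(\mathbf A^{-1})_{i,j+nm}$. The vector $\bd u^j$ does not depend on $\alpha_j$, so we may set $\alpha_j=1$ and use $\Sigma_{j,j}\geq1/(2P)$. We obtain a radius $w\leq r\leq w\Lambda^{O(1)}$ such that
\begin{align}
|u_i^j|\leq P^{-6}\quad\text{if }\dist(i,j)>r\text{ and }\al\geq\tfrac12\one. \label{blur-screen}
\end{align}
Infinite precisions are included by continuity. We take $r_t:=r$ for all $t$.

\subsubsection{Growth}
By translation invariance, $s_j(a\one)$ and $\ell_j(a\one)$ do not depend on $j$. Call them $s(a)$ and $\ell(a)$. Put $a_{t+1}:=a_t+s(a_t)$, $b_t:=a_t$ and $\mathcal E:=\emptyset$. Then (S1) and (S2) hold, and $a_{D+1}\leq P$.

Let $p_t:=4\ell(a_t)$. Condition (S3) is trivial if $p_t\geq1$. Otherwise $a_{t+1}\leq2a_t$, so $s_j(\al)\leq2s(a_t)$ and $\alpha_j\geq a_t/2$, which again gives (S3). Since $\ell(a_t)=1-a_t/a_{t+1}\leq\log(a_{t+1}/a_t)$, we may take $M:=16\log P$.

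At most $(2n\Omega/w)^d$ of the $D$ frequencies have $|\xi|\leq\Omega/w$, and $|\hat\phi|\leq P^{-10}$ at the others. So, for $a\geq1$,
\begin{align}
\ell(a)=\frac1D\sum_\xi\frac{\beta\hat\phi(\xi)^2}{a+\beta\hat\phi(\xi)^2}\leq(3\Omega/w)^d. \label{blur-lev}
\end{align}
As $V(r)\leq(2r+1)^d$, the width $w$ cancels in (S4), and $B\leq\Lambda^{O(1)}$.

\subsubsection{Noise}
Fix $j$. For $\dist(i,j)\leq r$, the discrete Fourier transform of $\bd\psi_i$ is that of $\bd\psi_j$ times $\exp(-\im\xi^\top(i-j))$, where $i-j$ is a shortest representative. Discard the frequencies $|\xi|>\Omega/w$. At the others, replace this factor by its Taylor polynomial in $i-j$ of degree $O(\Omega r/w+\log P)$, with error at most $P^{-7}$. It follows that all these columns lie within $P^{-6}$ of a fixed real subspace $\mathcal V_j$ of dimension at most $\Lambda^{O(1)}$.

For $\al\geq\frac12\one$, Eq. \eqref{svar} gives $\norm{\bd\Psi\bd u^j}^2\leq s_j$ and $\norm{\bd u^j}_1\leq1+\sqrt{2Ds_j}\leq3P$. By Eq. \eqref{blur-screen}, the vector $\bd\Psi\bd u^j$ is within $3P^{-5}+P^{-9/2}\leq P^{-3}$ of $\mathcal V_j$. Let $\bd\Pi_j$ project onto $\mathcal V_j$. Then, uniformly in $\al$,
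\begin{align}
\sqrt{\theta_j(\al;\bd e)}=\frac{|\bd e^\top\bd\Psi\bd u^j|}{\sqrt{s_j}}\leq\norm{\bd\Pi_j\bd e}+P^{-3/2}. \label{blur-noise}
\end{align}
A chi-squared tail bound gives $\max_j\norm{\bd\Pi_j\bd e}^2\leq\beta\sigma^2\Lambda^{O(1)}$ with probability at least $1-1/(2D)$. The noise is then $1/(8M)$-quiet if $\beta\sigma^2\leq\Lambda^{-C}$, which proves (b). \hfill$\square$

\section{Proof of Theorem \ref{thm:fast}}\label{app:fast}
\begin{proof}
Take $P$ as in Appendix \ref{app:conv}, so that $2^T\leq P$. There are nondecreasing screening radii $r_t$ at the levels $2^t$, and bounds $p_t$ on all leverages over $2^t\one\leq\al\leq2^{t+1}\one$, with $p_tV(2r_{t+1})\leq B$ for some $B\geq1$. For the exponential filter, Eq. \eqref{exp-upper} gives $p_t=O((1+2^t/\beta)^{-1/2})$, so $B=O(\Lambda)$ by Eq. \eqref{exp-radius}. For the blur, Eq. \eqref{blur-lev} and Lemma \ref{lem:basic}(ii) give $p_t=2(3\Omega/w)^d$, so $B\leq\Lambda^{O(1)}$. By Eqs. \eqref{exp-noise} and \eqref{blur-noise}, with probability at least $1-1/D$, we have $\norm{\bd e}\leq P$ and the noise is $1/32$-quiet.

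Given the past, $\sqrt\beta\tilde{\bd y}_l\sim\mathcal N(\bd0,\bC)$, so $m_{l,j}\sim\mathcal N(0,\ell_j/\alpha_j)$. Thus $\tilde\ell_j:=\alpha_jK^{-1}\sum_lm_{l,j}^2$ is $\ell_j/K$ times a chi-squared variable with $K$ degrees of freedom. Let $\delta:=1/(8\sqrt T)$. For $K\geq C\Lambda^2$, with probability at least $1-1/D$, we have $|\tilde\ell_j-\ell_j|\leq\delta\ell_j$ for all indices and iterations. We work on these events.

\emph{Distant indices.} Clearly $\al^{(t)}\leq2^t\one$. If $\dist(j,\mathcal S)>r_t$, then Lemma \ref{lem:local} gives $\alpha_j\mu_j^2=\ell_j(1-\ell_j)\theta_j\leq\ell_j/8\leq\tilde\ell_j/4$, so $\kappa_j=2$. By induction, $\alpha_j^{(t)}=2^t$ whenever $\dist(j,\mathcal S)>r_t$.

\emph{Approximate descent.} The function $H$ is concave in the variances, and the old $\bd\mu$ is a competitor in Eq. \eqref{ridge}. Updating a set $\mathcal Y$ of indices therefore raises $L(\al;\bd v)$ by at most
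\begin{align}
\sum_{j\in\mathcal Y}\big[\ell_j(1/\kappa_j-1)+\alpha_j\mu_j^2(\kappa_j-1)\big]. \label{major}
\end{align}
With $\tilde\ell_j$ in place of $\ell_j$, the summand vanishes at $1$ and has second derivative at least $\ell_j/8$ on $[1/2,2]$. The algorithm minimizes it over a subinterval containing $1$, so its value is at most $-\ell_j(\kappa_j-1)^2/16$. Restoring $\ell_j$ adds at most $2\delta\ell_j|\kappa_j-1|$. Each summand of Eq. \eqref{major} is thus at most $16\delta^2\ell_j$.

\emph{Comparison.} Let $F_t:=L(\al^{(t)};\bd v)-L(2^t\one;\bd e)$. By Eqs. \eqref{cross} and \eqref{noisegain},
\begin{align*}
0\leq H(\al^{(t)})-H(2^t\one)\leq2(F_t+k).
\end{align*}
Let $\mathcal Y:=\{j:\dist(j,\mathcal S)\leq2r_{t+1}\}$, so that $p_t|\mathcal Y|\leq kB$. By concavity, doubling $\al^{(t)}$ on $\mathcal Y$ lowers $H$ by at least $\frac12\sum_{j\in\mathcal Y}\ell_j(\al^{(t)})$. The doubled vector is at most the vector obtained by doubling $2^t\one$ on $\mathcal Y$, where $H\geq H(2^t\one)-kB$. Hence
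\begin{align*}
\sum_{j\in\mathcal Y}\ell_j(\al^{(t)})\leq4(F_t+k)+2kB .
\end{align*}
Now repeat the two stages of Appendix \ref{app:general}, with reference prior $2^t\one$. The first stage raises $L(\al;\bd v)$ by at most $16\delta^2\sum_{j\in\mathcal Y}\ell_j$, and lowers the reference objective by at most $kB$. In the second stage, the two vectors differ only within distance $r_{t+1}$ of $\mathcal S$, so Lemma \ref{lem:local} bounds the discrepancy by $2DP^{-3}\leq1$. Altogether,
\begin{align*}
F_{t+1}+k\leq(1+1/T)(F_t+k)+3kB .
\end{align*}
Since $F_0\leq4k$, we get $F_T=O(kBT)$. Finally, $H(2^T\one)\leq2^{-T}\norm{\bd\Psi}_F^2\leq1$, so $G(\al^{(T)})\leq F_T+k+1=O(kB\Lambda)$. Lemma \ref{lem:risk} completes the proof.
\end{proof}

\end{document}
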